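# Nearly square-root lower bounds for decomposition methods on chain-structured convex programs and linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain-structured convex program has $N\ge2$ stages, and consecutive stages share $k$ variables. Put $D=Nk$. We consider all methods in which a coordinator receives, in each round, a message of length polynomial in $D$ from every stage. The content of the messages and the amount of computation are unrestricted. Fix $\eta>0$, let $D$ be large, let $k$ exceed a suitable power of $\log D$, and let $\epsilon\le D^{-3}$. We prove that every such method needs $D^{1/2-\eta}\min\{\log\frac1\epsilon,\sqrt k\}$ rounds, in the worst case, to reach accuracy $\epsilon$. Hence the interior-point bound $\mathbf O(\sqrt D\log\frac D\epsilon)$ is optimal in this model, up to a factor $\mathbf O(D^\eta)$, when $\log\frac1\epsilon\le\sqrt k$. The bound $D^{1/2-\eta}$ also holds for block tridiagonal monotone linear complementarity problems with $N$ blocks and coupling rank at most $k$, started on the central path. These problems have size quasi-polynomial in $D$, and polynomial size when $k\ge N^{\Omega(1)}$. No complexity-theoretic hypothesis is used.

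*2020 Mathematics Subject Classification.* Primary 90C51; Secondary 90C33, 90C60, 68Q11.

*Keywords.* Linear complementarity, Interior point methods, Kernel function, Decomposition, Lower bound.

## 1. Introduction

Interior-point methods (IPMs) solve a monotone linear complementarity problem (LCP) in $n$ variables, from a centered starting point, within $\mathbf O(\sqrt n\log\frac n\epsilon)$ iterations [11]. The kernel functions of Peng et al. [16] and Bai et al. [4] brought large-update methods within a factor $\log n$ of this bound.

In 2024, Benhadid and Merahi [5] introduced a kernel function with a parameter that controls the default step size. The parameter lowers the observed iteration counts, but the square root remains in the bound. Their test problems have rows $s_i=M_{ii}x_i+2\sum_{j>i}x_j+b_i$. The variables thus form a chain along which a single running sum is passed. On a narrow chain, one Newton step carries information from end to end at little cost. This suggests a question: can a better kernel function, a better step size, or a different method altogether remove the square root on narrow chains?

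The earlier lower bounds known to us do not answer it. In 1996, Todd and Ye [18] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods. The later bounds of Deza et al. [7] and Allamigeon et al. [1] concern iterates confined to a neighborhood of the central path.

In 1994, Nemirovski [13] proved that about $D^{1/3}$ rounds of polynomially many local oracle queries are needed to minimize a convex function of $D$ variables. In 2019, Bubeck et al. [6] raised this to about $\sqrt D$. Theirs is the closest result to ours, but its hard function has no chain structure and can only be inspected locally. For distributed data, Arjevani and Shamir [2] bounded the rounds of methods that obey a span condition, and Assadi et al. [3] obtained trade-offs in fixed dimension. In 2021, Dong et al. [8] solved linear programs of small treewidth with nearly linear work, still using about $\sqrt n$ path-following steps.

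The aim of this paper is to show that the square root cannot be removed once the chain has polylogarithmic width. Here the root is taken of the number $D=Nk$ of coupling variables. The result covers every method whose stages send messages of polynomial length. In the range stated in the abstract, the factor $\log\frac1\epsilon$ is necessary as well.

The proof encodes pointer chasing in a convex program. In a direct encoding of a computation, errors can double at each step, as in [19]. Polynomial fingerprints are a known way to control such errors; see Feige and Kilian [9] and Kalai et al. [10]. Our main step is a recursive routing scheme that performs $T$ steps on a narrow chain with little more than $T^2$ variables. Its use of hashing on several time scales is related to tree codes [17].

The paper is organized as follows. Section 2 gives the model and the theorems. Sections 3 and 4 introduce a system of constraints and prove its stability. Section 5 uses it to encode pointer chasing. Section 6 derives the round complexity, Section 7 treats the LCP, and Section 8 concludes.

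Throughout, $e$ is the vector of ones, logarithms are to base 2, $\mathbb F_p$ is the field with $p$ elements, and $G^+=\max\{G,0\}$.

## 2. Preliminaries

A *chain program* with $N\ge2$ stages and width $k$ is

$$\min\ F(y)=\sum_{t=1}^N f_t(y_{t-1},y_t),\qquad y_0,\dots,y_N\in[0,1]^k, \tag{1}$$

where each $f_t:[0,1]^{2k}\to[0,1]$ is convex and continuous. Stage $t$ knows only $f_t$. An *$\epsilon$-solution* is a point $y$ with $F(y)\le\min F+\epsilon$.

A *chain LCP* with $N$ stages and width $k$ is

$$s=Mx+b,\qquad x\ge0,\quad s\ge0,\quad x^Ts=0, \tag{2}$$

where $M$ is symmetric, positive semidefinite and block tridiagonal. Its $N$ diagonal blocks may have any size, and $M_{t,t+1}=U_t(U'_{t+1})^T$, where both factors have $k$ columns. Stage $t$ knows only $M_{tt}$, $b_t$, $U_t$ and $U'_t$. An *$\epsilon$-solution* is a vector $x\ge0$ with $s=Mx+b\ge0$ and $x^Ts\le\epsilon$.

In both cases we put $D=Nk$ and consider the methods of Fig. 1.

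```
Generic Decomposition Method
Input: a message length Λ and a number of rounds R.
begin
  for i = 1, ..., R do
    the coordinator sends an arbitrary message to each stage;
    each stage returns a message of Λ bits;
  end
  for (1): the coordinator outputs y;
  for (2): each stage outputs its block of x;
end.
```

Fig. 1. Generic decomposition method.

The coordinator initially knows none of the stage data. All participants have unlimited memory and computing power, and they may share random bits. A method must succeed with probability at least $2/3$ on every instance.

**Remark 2.1.** An iteration of a kernel-function IPM for (2) solves a system with matrix $M+\operatorname{diag}(s/x)$, whose right-hand side is computed coordinatewise. Each stage can eliminate its own positive definite block. This leaves a system in the vectors $U_t^T\Delta x_t$ and $(U'_t)^T\Delta x_t$, to which each stage contributes $\mathbf O(k^2)$ numbers. The proximity measures are sums over the stages.

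Hence an iteration costs $\mathbf O(1)$ rounds, with the default step of [5] or with a search over polynomially many trial steps. The kernel function may vary with the coordinate and the iteration. Polynomially many subgradient, proximal or local optimization queries also fit into one round. In all cases we require that transmitted numbers have polynomially many digits.

We prove the following results.

**Theorem 2.2.** *For every integer $a\ge1$ and every $0<\eta<\frac12$ there is a constant $C$ with the following property. Let $N\ge2$, $D\ge C$, $k\ge(\log D)^C$ and $0<\epsilon\le D^{-3}$. Every method with $\Lambda\le D^a$ that finds $\epsilon$-solutions of all programs (1) needs at least*

$$D^{\frac12-\eta}\min\Big\{\log\frac1\epsilon,\ \sqrt k\Big\}$$

*rounds.*

**Theorem 2.3.** *For $0<\epsilon<1$, a deterministic IPM finds an $\epsilon$-solution of (1) in $R=\mathbf O(\sqrt D\log\frac D\epsilon)$ rounds, with $\Lambda=\mathbf O(k^2R)$.*

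Theorem 2.3 is an application of standard barrier theory, in the spirit of barrier decomposition [21]. It is included to compare both bounds in the same model.

**Theorem 2.4.** *For $a$ and $\eta$ as above there is a constant $C$ with the following property. Let $N\ge2$, $D\ge C$ and $k\ge(\log D)^C$. There is a family of chain LCPs with integer data, with $Me+b=e$, and with*

$$n\le D^{\,C\log D/\log k}$$

*variables, on which every method with $\Lambda\le D^a$ needs at least $D^{1/2-\eta}$ rounds to find a $D^{-2}$-solution.*

The lower bounds use one external result. Let $\Sigma=\{0,1\}^S$ be a set of $Q=2^S$ *states*, and fix $\sigma_0\in\Sigma$. Alice holds a map $h_1:\Sigma\to\Sigma$, and Bob holds a map $h_2:\Sigma\to\Sigma$. Put $h_i=h_1$ for odd $i$, $h_i=h_2$ for even $i$, and $\sigma_i=h_i(\sigma_{i-1})$. Let $\operatorname{bit}(\sigma)$ be the last bit of $\sigma$.

**Lemma 2.5** (Nisan and Wigderson [15]; see Yehudayoff [20] for a stronger bound). *There is an absolute constant $c_0>0$ such that every public-coin protocol that uses at most $T/2$ messages and computes $\operatorname{bit}(\sigma_T)$ with error at most $1/3$ communicates at least $c_0Q/T^2-T\log Q$ bits in the worst case.*

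## 3. The New System of Constraints and Its Properties

A *system* consists of finitely many real variables and constraints. A *constraint* is a set $J$ of variables together with a nonempty finite set $\mathcal V\subset[0,1]^J$ of *admissible vectors*. Its *violation* at a real point $y$ is the $\ell_1$-distance from $y_J$ to $\operatorname{conv}\mathcal V$. We write $W(y)$ for the sum of all violations. The following fact is immediate.

> **(V)** Suppose that a linear inequality holds for all admissible vectors of a constraint, and that the coefficients of its variables are at most $c$ in absolute value. Then it fails at $y$ by at most $c$ times the violation of that constraint.

### 3.1. Fingerprints

Fix integers $r\ge1$ and $\ell\ge\max\{3,(r+1)S\}$, and an even integer $B\ge2$. Put

$$m=24\ell,\qquad \pi=\frac1{24B},\qquad Z=\{1,\dots,Bm\}.$$

Divide $Z$ into groups $Z_1,\dots,Z_B$ of size $m$. Choose a prime $p$ with $Bm<p\le2Bm$, and let $d=Bmp$.

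A *word* is a nonempty sequence of at most $r+1$ states. We write $\omega\sigma$ for the word $\omega$ with $\sigma$ appended, and $\omega[\sigma]$ for $\omega$ with its last state replaced by $\sigma$. A map on $\Sigma$ acts on a word through its last state.

Let $g_\omega$ be the polynomial over $\mathbb F_p$ whose coefficients are the bits of $\omega$. The *fingerprint* $\phi_\omega\in\{0,1\}^{Z\times\mathbb F_p}$ is the indicator vector of $\{(z,g_\omega(z)):z\in Z\}$. Define the linear form

$$\delta_\omega(u)=\frac1{Bm}\sum_{z\in Z}\ \sum_{\xi\ne g_\omega(z)}u(z,\xi),\qquad u\in\mathbb R^{Z\times\mathbb F_p}.$$

**Lemma 3.1.** *We have $\delta_\omega(\phi_\omega)=0$. If $\omega'\ne\omega$ has the same length as $\omega$, then $1-\pi\le\delta_\omega(\phi_{\omega'})\le1$.*

*Proof.* The number $\delta_\omega(\phi_{\omega'})$ is the fraction of $Z$ on which $g_\omega$ and $g_{\omega'}$ differ. Distinct polynomials of degree less than $\ell$ agree at fewer than $\ell=\pi Bm$ points. □

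### 3.2. The tree

Take the complete $d$-ary tree of height $r$, with the children of each node indexed by $(z,\xi)\in Z\times\mathbb F_p$. The children with $z\in Z_t$ form *group $t$*.

The root has the time interval $[0,B^r]$. The interval of an internal node is divided into $B$ equal parts, and all children of group $t$ receive the $t$-th part. To a node $\alpha$ with interval $[i,i']$ we associate the map

$$H_\alpha=h_{i'}\circ\dots\circ h_{i+1}.$$

Each node has two vectors of variables, an *input* $u\in\mathbb R^d$ and an *output* $v\in\mathbb R^d$, called its *terminals*. The words of a node of depth $j$ are those of length $j+1$.

A leaf $\alpha$ has one constraint, on $(u,v)$. Its admissible vectors are $0$ and all $(\phi_\omega,\phi_{H_\alpha\omega})$.

An internal node has $B+1$ constraints, called *switches* and numbered $t=0,\dots,B$. Switch $t$ involves:

- the input $u$ of the node;
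- the outputs of the children of group $t$, if $t\ge1$;
- the inputs of the children of group $t+1$, if $t<B$;
- the output $v$ of the node, if $t=B$.

Its admissible vectors are $0$ and one vector for each pair $(\omega',\sigma')$ of a word and a state. For $t=0$ we require that $\sigma'$ be the last state of $\omega'$. In this vector, $u=\phi_{\omega'}$ and, if $t=B$, $v=\phi_{\omega'[\sigma']}$. An involved terminal of child $(z,\xi)$ equals $\phi_{\omega'\sigma'}$ if $\xi=g_{\omega'}(z)$, and equals $0$ otherwise.

The switches do not depend on $h_1$ or $h_2$, and each leaf depends on only one of them. Since $B$ is even, all subtrees rooted at a given depth $j<r$ are identical systems.

A *run of depth $j$* assigns a state $\rho_i$ to every multiple $i$ of $B^{r-j}$ in $[0,B^r]$. It is *correct* if $\rho_i=h_i\circ\dots\circ h_1(\rho_0)$ for all these $i$.

A run defines values for the terminals of depth at most $j$. The root is *active*, with word $\rho_0$. If a node is active with word $\omega$, then its active children are the $(z,g_\omega(z))$, $z\in Z$. Such a child has word $\omega\rho_i$, where $i$ is the start of its interval. An active node with word $\omega$ and interval $[i,i']$ receives

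$$u=\phi_\omega,\qquad v=\phi_{\omega[\rho_{i'}]}.$$

All other terminals receive $0$. Exactly $(Bm)^j$ nodes of depth $j$ are active.

**Lemma 3.2.** *The values of a run of depth $j$ are admissible for all switches of nodes of depth less than $j$. The values of a correct run of depth $r$ are admissible for all constraints.*

*Proof.* At an inactive node the vector is $0$. At an active node with word $\omega$, the vector of switch $t$ is that of the pair $(\omega,\rho_i)$, where $i$ is the $t$-th division point of the node's interval. At an active leaf $\alpha$ of a correct run, $v=\phi_{H_\alpha\omega}$. □

## 4. Stability of the New System

For a node $\alpha$ and one of its words $\omega$, define the *excess*

$$G_\alpha(\omega)=\delta_{H_\alpha\omega}(v)-\Big(1+\frac1B\Big)\delta_\omega(u).$$

We show that the excess is bounded by the violation. Thus a node amplifies errors by at most $1+\frac1B$, although it places $B$ groups with the same amplification in series. The reason is that a wrong input word is routed almost entirely to children that the right word does not use.

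Fix an internal node $\alpha$ and a word $\omega$. Let $\omega_0$ be $\omega$ with its last state repeated. Let $\omega_t$ be the image of $\omega_{t-1}$ under the map of the children of group $t$. Then $H_\alpha\omega$ and $\omega_B$ have the same last state.

For $z\in Z_t$, let $u_z,v_z$ be the terminals of child $(z,g_\omega(z))$, and let $G_z$ be its excess for the word $\omega_{t-1}$. For $1\le t\le B$, define the linear forms

$$\Delta=\delta_\omega(u),\qquad c_t=\frac1m\sum_{z\in Z_t}u(z,g_\omega(z)),\qquad \bar c=\frac1B\sum_{t=1}^Bc_t,\qquad \gamma_t=c_t-\bar c+2\pi\Delta,$$

$$I_t=\frac1m\sum_{z\in Z_t}\delta_{\omega_{t-1}}(u_z),\qquad I'_t=\frac1m\sum_{z\in Z_t}\delta_{\omega_t}(v_z),\qquad E_t=I'_t-(1-\pi)\gamma_t.$$

Put $E_0=0$. We have the identity

$$\sum_{t=1}^B\gamma_t=\frac{\Delta}{12}. \tag{3}$$

**Lemma 4.1.** *Every admissible vector of switch $t$ satisfies*

$$\Delta\ge0,\quad\gamma_t\ge0\qquad\text{if } t\ge1, \tag{4}$$

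$$I_{t+1}-\gamma_{t+1}\le E_t\qquad\text{if } t<B, \tag{5}$$

$$\delta_{H_\alpha\omega}(v)\le(1+6\pi)\Delta+2E_B\qquad\text{if } t=B. \tag{6}$$

*In each inequality, the coefficients of the variables are at most $3/m$ in absolute value.*

*Proof.* The coefficients of $\gamma_t$ are at most $1/m$ in absolute value, and those of the forms $\delta$ are at most $1/(Bm)$. This gives the last assertion. The zero vector satisfies all the inequalities. Consider the vector of a pair $(\omega',\sigma')$.

*Case 1: $\omega'=\omega$.* Then $\Delta=0$ and all $\gamma_i$ vanish, which gives (4). For $t=0$ we have $I_1=0$. For $0<t<B$ we have $I_{t+1}=\delta_{\omega_t}(\phi_{\omega\sigma'})=I'_t$. This gives (5). For $t=B$, both sides of (6) vanish if $\sigma'$ is the last state of $\omega_B$. Otherwise the left side is at most $1$, and $2E_B\ge2(1-\pi)\ge1$.

*Case 2: $\omega'\ne\omega$.* By Lemma 3.1, $\bar c=1-\Delta\le\pi$. Hence $\kappa=2\pi\Delta-\bar c$ satisfies $0\le\kappa\le2\pi\Delta$, and $\gamma_i=c_i+\kappa\ge0$ for all $i$. This gives (4).

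Since $\omega'\sigma'\ne\omega_t$, Lemma 3.1 yields $I_{t+1}\le c_{t+1}$ for $t<B$, and $I'_t\ge(1-\pi)c_t$ for $t\ge1$. Therefore $I_{t+1}-\gamma_{t+1}\le-\kappa$ for $t<B$, and $E_t\ge-\kappa$ for $0\le t\le B$. This gives (5). Finally, the right side of (6) is at least $(1+2\pi)\Delta\ge(1+2\pi)(1-\pi)\ge1$. □

**Lemma 4.2.** *At an arbitrary real point, let $W_\alpha$ be the total violation of the switches of $\alpha$, and let $\Gamma=\sum_{z\in Z}G_z^+$. Then*

$$G_\alpha(\omega)\le W_\alpha+\Gamma. \tag{7}$$

*If $W_\alpha=0$, then for every $t$ and every $z\in Z_t$,*

$$\delta_{\omega_{t-1}}(u_z)\le\frac m3\,\delta_\omega(u)+3\Gamma. \tag{8}$$

*Proof.* Let $w_t$ be $3/m$ times the violation of switch $t$. By (V), the inequalities of Lemma 4.1 for switch $t$ hold up to $w_t$. Put $\Gamma_t=\sum_{z\in Z_t}G_z^+$. Since $1/B=24\pi$, we have

$$I'_t\le(1+24\pi)I_t+\frac{\Gamma_t}m,\qquad I_t\le E_{t-1}+\gamma_t+w_{t-1}.$$

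Consequently,

$$E_t\le(1+24\pi)E_{t-1}+25\pi(\gamma_t+w_t)+2w_{t-1}+\frac{\Gamma_t}m.$$

The last three terms are nonnegative, by (4). Using (3), $(1+24\pi)^B<3$ and $25\pi<1$, we obtain

$$E_t\le\frac{25\pi}4\Delta+\frac{27W_\alpha+3\Gamma}m,\qquad 0\le t\le B. \tag{9}$$

Now (6) gives

$$G_\alpha(\omega)\le-\frac{11\pi}2\Delta+\frac{57W_\alpha+6\Gamma}m\le\frac{60W_\alpha+6\Gamma}m,$$

because $\Delta\ge-w_B$. Since $m\ge72$, this proves (7).

If $W_\alpha=0$, then $\gamma_t\le\Delta/12$ by (3) and (4). So (5) and (9) give $I_t\le\Delta/3+3\Gamma/m$. All terms in the average $I_t$ are then nonnegative, and (8) follows. □

**Theorem 4.3.** *At every real point, $G_\alpha(\omega)$ is at most the total violation of the constraints in the subtree of $\alpha$.*

*Proof.* At a leaf, $G_\alpha(\omega)\le0$ holds for all admissible vectors, by Lemma 3.1 and $(1+24\pi)(1-\pi)\ge1$. Its coefficients are at most $1$, so (V) applies. For internal nodes, use (7) and induction on the height. □

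## 5. Analysis of the Encoding

We say that a system *encodes $T$ steps with constant $K$* if it has a point with $W=0$, and a variable $o$ such that every real point satisfies

$$|o-\operatorname{bit}(\sigma_T)|\le K\,W. \tag{10}$$

### 5.1. One pass through the tree

Add two *global* constraints to the tree. The first acts on the input of the root and has the single admissible vector $\phi_{\sigma_0}$. The second acts on the output of the root and a new variable $o$. Its admissible vectors are $(\phi_\sigma,\operatorname{bit}(\sigma))$, $\sigma\in\Sigma$.

**Lemma 5.1.** *This system encodes $T=B^r$ steps with constant $4$.*

*Proof.* The correct run from $\sigma_0$ gives $W=0$. Let $W_1$ and $W_2$ be the violations of the two global constraints, and let $W_3$ be that of the tree. By (V) and Theorem 4.3, the output of the root satisfies $\delta_{\sigma_T}(v)\le2W_1+W_3$.

Both inequalities $\pm(o-\operatorname{bit}(\sigma_T))\le2\delta_{\sigma_T}(v)$ hold for the admissible vectors of the second constraint. Hence $|o-\operatorname{bit}(\sigma_T)|\le4W_1+2W_3+W_2$. □

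### 5.2. Several passes through the same subtrees

A run leaves most subtrees inactive. To obtain the factor $\log\frac1\epsilon$, we use them for further runs at smaller scales. Fix $1\le j<r$ and $1\le L\le p^j$, and put

$$P=d^j,\qquad \theta=\frac1{24P^4}.$$

Take $2P$ disjoint copies of the subtree rooted at depth $j$, and call them *slots*. Fix an order of the slots and an order of the $P$ nodes of depth $j$.

A *history* is a sequence of $L$ runs of depth $j$. The first starts at $\sigma_0$, and each later run starts at the final state of its predecessor. A history fills the slots as follows. For $i=1,\dots,L$, assign the $P$ nodes of depth $j$, in order, to the first $P$ unoccupied slots. Each node that is active in run $i$ then *occupies* its slot, and the root terminals of that slot receive $\theta^i$ times the terminals of the node.

Each run occupies $P/p^j$ slots, so at least $P$ slots are always available. The root terminals of slots that are never occupied receive $0$. The variable $o$ receives the last bit of the final state.

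The vectors obtained from all histories are the admissible vectors of one global constraint. It acts on $o$ and the root terminals of the slots, and it does not depend on $h_1$ or $h_2$.

**Lemma 5.2.** *The slots and this global constraint encode $T=LB^r$ steps with constant $\theta^{-3L}$.*

*Proof.* The *true* history is the one in which all runs are correct. Fill its occupied slots with the values of the corresponding correct runs of depth $r$, scaled by $\theta^i$, and fill the other slots with zeros. Since $0$ is admissible for every constraint of a slot, this gives $W=0$.

Now take any point, with violation $W$. Let $\bar y$ be a nearest point in the convex hull of the global constraint, and write $\bar y$ as the mean of a random history. By Theorem 4.3, and because the coefficients of an excess are at most $1$, the root of every slot has excess at most $W$ at $\bar y$, for every word.

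Let $\lambda_i$ be the probability that the history first differs from the true one in run $i$, and put $\mu_i=\theta^i\lambda_i$.

Fix $i$. Multiply the values of run $i$ by the indicator of the event that the first $i-1$ runs are true, and let $y^i$ be the expectation. This is a point on the terminals of depth at most $j$ of the original tree. By Lemma 3.2, it violates no switch of a node of depth less than $j$.

Call a node *relevant* if it is active in the true run $i$. For such a node we always use its word $\omega$ in that run. At the root, $y^i$ satisfies $\delta_\omega(u)=0$.

Let $\alpha$ be a relevant node of depth $j$, and consider the slot it occupies in the true history. There are three kinds of histories.

- The first $i-1$ runs are true and $\alpha$ is active in run $i$. Then the slot holds exactly $\theta^i$ times the terminals of $\alpha$ in that run.
- The first $i-1$ runs are true and $\alpha$ is inactive in run $i$. Then the first difference is in run $i$, the terminals of $\alpha$ vanish, and the entries in the slot are at most $\theta^{i+1}$.
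- The first difference is in a run $i'<i$. The runs before $i'$ are true and do not occupy the slot, so its entries are at most $\theta^{i'}$.

Thus the root terminals of the slot at $\bar y$ equal $\theta^i$ times the terminals of $\alpha$ at $y^i$, plus a nonnegative vector with entries at most $\theta\mu_i+\sum_{i'<i}\mu_{i'}$. The coefficients of a form $\delta$ are nonnegative and sum to less than $p\le P$. Hence the excess of $\alpha$ at $y^i$ is at most

$$\Gamma^*=\theta^{-i}\Big(W+2P\theta\mu_i+2P\sum_{i'<i}\mu_{i'}\Big).$$

Apply Lemma 4.2 at $y^i$. Going up the tree, (7) shows that $\Gamma\le P\Gamma^*$ at every relevant node of depth less than $j$. Going down from the root, (8) shows that $\delta_\omega(u)\le m^{j'}P\Gamma^*$ at every relevant node of depth $j'\le j$. Since $m^j\le P$, every relevant node $\alpha$ of depth $j$ satisfies

$$\delta_{H_\alpha\omega}(v)\le3P^2\Gamma^*. \tag{11}$$

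Consider a history that first differs in run $i$, and the first time at which that run has a wrong state. Take a relevant node of depth $j$ whose interval ends at this time. Its activity and its word depend only on earlier states. So it is active in this run too, with the right word and a wrong output. By Lemma 3.1, the history contributes at least half its probability to the left side of (11) for that node.

All other contributions are nonnegative. Summing (11) gives $\lambda_i\le6P^3\Gamma^*$, and therefore

$$\mu_i\le12P^4\Big(W+\theta\mu_i+\sum_{i'<i}\mu_{i'}\Big).$$

By the choice of $\theta$, this implies $\mu_i\le\theta^{-1}(W+\sum_{i'<i}\mu_{i'})$. By induction,

$$W+\sum_{i=1}^L\mu_i\le(1+\theta^{-1})^LW\le\theta^{-2L}W.$$

Finally, $|o-\operatorname{bit}(\sigma_T)|\le W+\sum_i\lambda_i\le\theta^{-3L}W$. □

## 6. Round Complexity

### 6.1. Placing the system on a chain

Let $a,\eta,N,k$ be as in Theorem 2.2. Let $B$ be the largest even integer not exceeding $k^{\eta/50}$, and put

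$$S=\lceil(a+5)\log D\rceil,\qquad \ell=S\lceil\log D\rceil.$$

Then $m=\mathbf O(\log^2D)$. For $C$ large enough we have $2m^2\le B^{\eta/2}$, and so

$$B^2\le d\le B^{2+\eta/2}\le k^{3\eta/50}.$$

Let $r$ and $j$ be the largest integers with $d^{r+4}\le D$ and $d^{j+5}\le k$. Then $1\le j<r$ and $(r+1)S\le\ell$. Since $d^r>D/d^5$, $d^j>k/d^6$ and $p\ge\sqrt d$, we obtain

$$B^r\ge D^{\frac12-0.3\eta},\qquad p^j\ge\sqrt k\,D^{-0.2\eta},\qquad p^jB^r\le D,\qquad \theta^{-1}\le D^4. \tag{12}$$

Each system of Section 5 has at most $4d^r$ nodes, and hence at most $D$ constraints.

Suppose that the constraints are assigned to stages. The *span* of a variable is the smallest interval of stages containing all constraints that involve it.

**Lemma 6.1.** *For either system there is an assignment, independent of $h_1$ and $h_2$, in which every stage lies in at most $k$ spans. Constraints depending on $h_1$ lie at odd stages, and those depending on $h_2$ lie at even stages.*

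*Proof.* List the nodes in depth-first preorder, one tree after another. Cut the list into at most $\lfloor N/2\rfloor$ consecutive pieces, each with at most $12d^r/N+1\le12k/d^4+1$ nodes. Assign the constraints of piece $i$ to stage $2i$ if they depend on $h_2$, and to stage $2i-1$ otherwise. Assign the global constraints to stage $1$.

A terminal of a non-root node occurs only in constraints of that node and of its parent. Suppose that its span meets a stage of piece $i$. Subtrees are intervals of the list, so the parent lies in piece $i$ or is an ancestor of the first node of that piece.

Each parent accounts for $2d^2$ such variables. The root terminals and $o$ account for at most $4d^{j+1}+1\le5k/d^4$ variables. The number of spans containing a given stage is therefore at most

$$2d^2\Big(\frac{12k}{d^4}+1+r\Big)+\frac{5k}{d^4}\le k,$$

since $r+1\le d$ and $d^6\le k$. □

### 6.2. Lower bound

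*Proof of Theorem 2.2.* If $\epsilon>D^{-15}$, take the system of Lemma 5.1 and put $L=1$. Otherwise take the system of Lemma 5.2, with

$$L=\min\Big\{p^j,\ \Big\lfloor\frac{\log(1/\epsilon)}{15\log D}\Big\rfloor\Big\}.$$

In both cases $T=LB^r\le D$.

Use the assignment of Lemma 6.1. For $t\ge1$, let $y_t$ contain one copy of each variable whose span contains $t$. The remaining coordinates, and $y_0$, are unused. Let $W_t(y_t)$ be the violation of the constraints of stage $t$. Let $J_t(y_{t-1},y_t)$ be the sum of the absolute differences between copies of the same variable in $y_{t-1}$ and $y_t$. Define

$$f_t=\frac{W_t+D\,J_t}{2D^2}.$$

These functions are convex and continuous, they take values in $[0,1]$, and $\min F=0$.

Given $y$, let $\hat y$ consist of the first copy of each variable. Passing to $\hat y$ increases the violation of each constraint by at most $\sum_tJ_t$. Hence $W(\hat y)\le2D^2F(y)$. For an $\epsilon$-solution, (10) and (12) give

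$$|\hat o-\operatorname{bit}(\sigma_T)|\le\frac8D<\frac12.$$

Suppose that a method uses $R\le T/6$ rounds. Alice can simulate the odd stages and Bob the even stages. In each round they exchange all replies, so both can simulate the coordinator. They learn $\operatorname{bit}(\sigma_T)$ with probability at least $2/3$, using at most $2R+1\le T/2$ messages and at most $D^{a+2}$ bits. This contradicts Lemma 2.5, because for large $D$

$$\frac{c_0Q}{T^2}-T\log Q\ge c_0D^{a+3}-DS>D^{a+2}.$$

Therefore $R>LB^r/6$. By (12),

$$R>\frac16\,D^{\frac12-0.3\eta}\min\Big\{\sqrt k\,D^{-0.2\eta},\ \frac{\log(1/\epsilon)}{30\log D}\Big\},$$

which implies the theorem for large $D$. □

### 6.3. Upper bound

Every convex body in $\mathbb R^\nu$ has a $\nu$-self-concordant barrier [12]. For a $\nu$-self-concordant barrier $\Phi$ of a convex body, let $\|\cdot\|_w$ be the norm defined by $\nabla^2\Phi(w)$. Put $\lambda(w,g)=\|g+\nabla\Phi(w)\|_w^*$. We use the following facts from [14, Chapter 4].

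a) If $\varrho=\|h\|_w<1$, then $w+h$ is interior, and the Hessian there lies between $(1-\varrho)^2$ and $(1-\varrho)^{-2}$ times the Hessian at $w$.

b) We have $\|\nabla\Phi(w)\|_w^*\le\sqrt\nu$. If both $w+h$ and $w-h$ lie in the body, then $\|h\|_w\le3\nu$.

c) If $\lambda=\lambda(w,g)<1$, a Newton step for $g^Tw+\Phi(w)$ has local length $\lambda$ and leads to a point $w^+$ with $\lambda(w^+,g)\le(\lambda/(1-\lambda))^2$.

d) If $\tau>0$ and $\lambda(w,\tau c)\le\frac1{12}$, then $c^Tw$ is within $2\nu/\tau$ of its minimum over the body.

*Proof of Theorem 2.3.* Stage $t$ chooses a $(2k+1)$-self-concordant barrier $\Phi_t$ for

$$\{(y_{t-1},y_t,\zeta_t)\in[0,1]^{2k}\times\mathbb R:\ f_t(y_{t-1},y_t)\le\zeta_t\le3\}.$$

Then $\Phi=\sum_t\Phi_t$ is a barrier in $w=(y,\zeta)$ with parameter $\nu=N(2k+1)\le3D$. We minimize $c^Tw=\sum_t\zeta_t$.

The domain has diameter at most $3\sqrt\nu$, so a) gives $\nabla^2\Phi\succeq I/(9\nu)$. It contains the ball of radius $\frac12$ about $w^0=(\frac12e,2e)$. By b), the gradients and Hessians at $w^0$ are bounded by a polynomial in $\nu$.

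In each round, the stages report their gradients and Hessians with entrywise error at most $c_1\nu^{-4}$, where $c_1$ is a small absolute constant. Suppose that $\lambda\le\frac15$. By the lower bound on $\nabla^2\Phi$, the computed step is within $\frac1{100}$ of the Newton step in the local norm at $w$, and hence within $\frac1{80}$ in the norm at $w^+$. By a) and c), the new point satisfies

$$\lambda\le\frac{80}{79}\Big(\frac1{16}+\frac1{79}\Big)<\frac1{12}.$$

By b), multiplying $g$ by $1\pm\frac1{10\sqrt\nu}$ then leaves $\lambda\le\frac15$.

Start with $g$ equal to minus the reported gradient at $w^0$. Decrease $g$ in this way until $\|g\|_2\le1/(60\sqrt\nu)$. After recentering, replace $g$ by the positive multiple $\tau c$ of norm $1/(60\sqrt\nu)$. This leaves $\lambda\le\frac1{12}+\frac1{10}<\frac15$. Then increase $g$ until $\tau\ge2\nu/\epsilon$. By d), we obtain an $\epsilon$-solution after $R=\mathbf O(\sqrt\nu\log\frac\nu\epsilon)$ rounds.

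Every step has local length less than $\frac12$, so each $\nabla^2\Phi_t$ grows by a factor of at most $4$ per round. Together with b), this shows that each of the $\mathbf O(k^2)$ reported numbers needs $\mathbf O(R)$ bits. □

## 7. Application to Linear Complementarity Problems

*Proof of Theorem 2.4.* Take the system of Lemma 5.1, with the parameters and the assignment of Section 6.1. For every variable and every stage in its span, add at that stage a constraint on this variable alone, with admissible set $\{0,1\}$. There are now $N'\le2D$ constraints, each involving at most $k$ variables.

Let constraint $i$ have admissible set $\mathcal V_i$, of size $n_i$. Introduce nonnegative variables $x_{i,w}$, $w\in\mathcal V_i$, and $\vartheta_i$. Together they form the vector $x$. Put

$$Y_i=\sum_{w\in\mathcal V_i}(x_{i,w}-\vartheta_i)\,w,$$

and consider the equations

$$\sum_{w\in\mathcal V_i}x_{i,w}-(n_i-1)\vartheta_i=1,\qquad i=1,\dots,N'. \tag{13}$$

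For each variable of the system, order the constraints containing it by stage. Add the equations stating that consecutive vectors $Y_i$ agree in that coordinate.

There are at most $4D^2$ equations in all, and $x=e$ satisfies them. We can therefore write them as $A(x-e)=0$, with $A$ integral. Define

$$M=16D^4A^TA,\qquad b=e-Me,\qquad \varphi(x)=8D^4\|A(x-e)\|_2^2+e^Tx.$$

Then $\nabla\varphi(x)=Mx+b$.

Each equation involves one stage or two consecutive stages, and at most $k$ equations cross each boundary. So this is a chain LCP of width $k$. The data of a stage are determined by its own columns of $A$. Hence Alice knows the data of the odd stages, and Bob those of the even stages.

The number of variables is $n\le2D(Q^{r+1}+2)$. Since $Q\le2D^{a+5}$ and $r+1=\mathbf O(\log D/(\eta\log k))$, it satisfies the stated bound.

By Lemma 3.2, the correct run selects an admissible vector for each constraint. Give these vectors weight $1$ and set all other coordinates to $0$. The resulting $x^*\ge0$ has $\varphi(x^*)=N'$. If $x$ is a $D^{-2}$-solution, convexity gives

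$$\varphi(x)-N'\le s^T(x-x^*)\le x^Ts\le D^{-2}.$$

Put $\varrho=\|A(x-e)\|_1$ and $\Theta=\sum_in_i\vartheta_i$, and let $\varrho_i$ be the residual of (13). Summing (13) gives $e^Tx\ge N'+\Theta-\varrho$. By the Cauchy–Schwarz inequality,

$$2D^2\varrho^2-\varrho+\Theta\le D^{-2}.$$

It follows that $\varrho\le D^{-2}$ and $\Theta\le2D^{-2}$.

The vector $\sum_wx_{i,w}w$ is within $\ell_1$-distance $k\,|\sum_wx_{i,w}-1|$ of $\operatorname{conv}\mathcal V_i$. Hence $Y_i$ is within $k(2n_i\vartheta_i+|\varrho_i|)$ of this set.

Define $y$ by reading each variable of the system from the first $Y_i$ that contains it. On each constraint, $y$ differs from $Y_i$ by at most $\varrho$ in the $\ell_1$-norm. Therefore

$$W(y)\le2D\varrho+k(2\Theta+\varrho)\le\frac7D.$$

By Lemma 5.1, the coordinate $o$ of $y$ determines $\operatorname{bit}(\sigma_T)$, where $T=B^r$. Alice reads it from the output of stage $1$. The simulation of Section 6.2 now gives $R>B^r/6\ge D^{1/2-\eta}$ for large $D$. □

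**Remark 7.1.** The pair $x=s=e$ lies on the central path of these problems. By Remark 2.1, every kernel-function IPM of the kind described there needs $\Omega(D^{1/2-\eta})$ iterations on one of them, although $\log\frac n\epsilon=\mathbf O(\log^2D)$ for $\epsilon=D^{-2}$. For $k=N$, this is $n^c$ iterations, where $c>0$ depends only on $a$ and $\eta$. We do not claim the exponent $\frac12$ in terms of $n$.

## 8. Conclusion

For every fixed $\eta>0$, we have determined the round complexity of chain programs up to a factor $\mathbf O(D^\eta)$. The result holds for messages of $D^a$ bits with fixed $a\ge4$, large $D$, width $k\ge(\log D)^C$, and $3\log D\le\log\frac1\epsilon\le\sqrt k$. In this range the complexity is $\sqrt{Nk}\,\log\frac1\epsilon$, and a short-step IPM attains it. The lower bound $D^{1/2-\eta}$ also holds for monotone chain LCPs, whichever kernel function and step size are used within the model.

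Our results say nothing about constant width, which includes the test problems of [5]. They also leave open the dependence on $\epsilon$ when $\log\frac1\epsilon>\sqrt k$, and whether the LCPs of Theorem 2.4 can have polynomial size at polylogarithmic width.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

[2] Y. Arjevani, O. Shamir, *Communication complexity of distributed convex learning and optimization*, In: Advances in Neural Information Processing Systems 28, 2015.

[3] S. Assadi, N. Karpov, Q. Zhang, *Distributed and streaming linear programming in low dimensions*, In: Proceedings of PODS, 2019.

[4] Y. Q. Bai, M. El Ghami, C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004), 101–128.

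[5] A. Benhadid, F. Merahi, *New kernel function with parametrized default step size for linear complementarity problem*, Filomat **38**:26 (2024), 9111–9125.

[6] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, In: Advances in Neural Information Processing Systems 32, 2019; arXiv:1906.10655.

[7] A. Deza, E. Nematollahi, T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. **113** (2008), 1–14.

[8] S. Dong, Y. T. Lee, G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, In: Proceedings of STOC, 2021; arXiv:2011.05365.

[9] U. Feige, J. Kilian, *Making games short*, In: Proceedings of STOC, 1997.

[10] Y. T. Kalai, R. Raz, O. Regev, *On the space complexity of linear programming with preprocessing*, In: Proceedings of ITCS, 2016.

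[11] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.

[12] Y. T. Lee, M.-C. Yue, *Universal barrier is n-self-concordant*, Math. Oper. Res. **46** (2021), 1129–1148.

[13] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity **10** (1994), 451–463.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[15] N. Nisan, A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. **22** (1993), 211–219.

[16] J. Peng, C. Roos, T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[17] L. J. Schulman, *Coding for interactive communication*, IEEE Trans. Inform. Theory **42** (1996), 1745–1756.

[18] M. J. Todd, Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. **62** (1996), 233–252.

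[19] L. Trevisan, F. Xhafa, *The parallel complexity of positive linear programming*, Parallel Process. Lett. **8** (1998), 527–533.

[20] A. Yehudayoff, *Pointer chasing via triangular discrimination*, Combin. Probab. Comput. **29** (2020), 485–494.

[21] G. Zhao, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Math. Program. **90** (2001), 507–536.
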